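# How Many Gaussians Does Chaos Require? Small-Noise Size Exponents for Mixture Uncertainty Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) guarantees for Gaussian mixture propagation deteriorate as the noise becomes small. We ask how much of this cost is unavoidable for a given chaotic system. We study a smooth invertible map with additive Gaussian noise of size $\sigma$, at times $\tau\log(1/\sigma)$ with $\tau$ fixed. The initial state is a typical point of a compactly supported ergodic Sinai–Ruelle–Bowen (SRB) measure with nonzero Lyapunov exponents. Uniform hyperbolicity is not assumed. For every real-analytic planar system of this kind with $\lambda_1>0$ and $\lambda_1+\lambda_2<0$, the smallest mixture with arbitrary covariances that reaches a fixed TV error in $(0,1)$ has $\sigma^{-\kappa+o(1)}$ components, where

$$\kappa=\Big(\min\Big\{\lambda_1\tau,\;1+\frac{\lambda_1}{|\lambda_2|}\Big\}-\frac12\Big)_+ .$$

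This covers the Benedicks–Carleson Hénon attractors. In any dimension, let $D$ be the information dimension and $u$ the number of positive exponents. For large $\tau$, mixtures of the transition kernel have exponent exactly $D$, while a bank of extended Kalman filters attains $D-u/2$. No Gaussian mixture does better if $D<u+1$, the unstable manifolds have nondegenerate curvature, and the exponents satisfy a bunching inequality.

## I. Introduction

The distribution of a nonlinear stochastic system is rarely available in closed form. Gaussian mixture models (GMMs) have long served as a substitute in estimation and orbit prediction [1]–[3]. Figueiredo, Patane, Lahijanian and Laurenti [4] equipped this approach with guarantees in TV, using mixtures of the one-step transition kernel. They also observed that their bounds degrade when the noise is small, although samples from their mixtures still resemble the system. The loss could come from the bound, from the shape of the components, or from the dynamics. This raises the question studied here: *for a given system with small noise, how many Gaussians are needed to represent its distribution?*

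Existing results address parts of this question. Wasserstein guarantees [5], [6] concern a different metric. Ma, Wu and Yang [7] determine worst-case approximation orders for univariate Gaussian location mixtures. A single Gaussian is accurate for small-noise diffusions over fixed horizons [8]. Hernández, Ranard and Riedel [9] reach much longer horizons by repeatedly splitting Gaussians, which produces a continuous mixture. Closest in aim, Heninger, Lippolis and Cvitanović [10] approximate the stationary law of a noisy chaotic map by Gaussians attached to periodic orbits. Li and Yi [11] relate the entropy of small-noise stationary laws to attractor dimension. To our knowledge, no earlier work determines the optimal size of a GMM with free covariances for a given chaotic system.

In this work we compute the growth exponent of that size, at horizons proportional to $\log(1/\sigma)$. The mechanism is geometric. The distribution eventually occupies about $\sigma^{-D}$ cells of side $\sigma$. A Gaussian can follow an unstable manifold over a length $\sqrt\sigma$ before curvature separates the two, so it can cover $\sigma^{-u/2}$ of these cells. The main difficulty is to exclude every larger Gaussian, whatever its shape and orientation.

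For smooth diffeomorphisms with an ergodic hyperbolic SRB measure of compact support, our contributions are:

1. a sampling algorithm with an explicit size exponent, at most $D-u/2$ for large $\tau$;
2. the exact exponent $D$, for large $\tau$, of the class of mixtures used in [4];
3. a converse showing that $D-u/2$ is then optimal among all GMMs, under thinness, curvature and bunching assumptions;
4. the exact exponent for every $\tau>0$ for analytic dissipative planar maps, where those three assumptions hold automatically.

## II. Problem Formulation

### A. Notation

We write $\nabla f$ for the Jacobian of $f$, $B(y,\rho)$ for a ball, and $G^r$ for the closed $r$-neighborhood of a set $G$. The orbit of $z$ is $z_n=f^n(z)$. Throughout,

$$L=\log(1/\sigma),\qquad t=\lfloor\tau L\rfloor ,$$

where $\tau>0$ is fixed and $\sigma\to0$. A *cell* is a half-open cube of the grid $\sigma\mathbb Z^d$. Constants $c,C$ may depend on the system and on fixed parameters, but not on $\sigma$.

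### B. System Description

Consider

$$x_{n+1}=f(x_n)+\sigma\varepsilon_n,\qquad \varepsilon_n\sim\mathcal N(0,I_d)\ \text{independent}. \tag{1}$$

The state $x_0$ is known, and $\mathbb P_{x_t|x_0}$ denotes the law of $x_t$.

**Assumption 1.** The map $f$ is a $C^\infty$ diffeomorphism of $\mathbb R^d$. It has an ergodic invariant probability measure $\mu$ with compact support $\Lambda$ and Lyapunov exponents

$$\lambda_1\ge\dots\ge\lambda_u>0>\lambda_{u+1}\ge\dots\ge\lambda_d,\qquad 1\le u<d .$$

The measure $\mu$ is SRB, that is, its conditional measures on unstable manifolds are absolutely continuous.

Set

$$h=\sum_{i\le u}\lambda_i,\qquad \lambda=\lambda_u,\qquad \chi=|\lambda_{u+1}|,\qquad \tau_*=\frac1\lambda+\frac1\chi .$$

By [12], there is a constant $D$, the *information dimension*, such that

$$\lim_{\rho\to0}\frac{\log\mu(B(z,\rho))}{\log\rho}=D\quad\text{for $\mu$-a.e. }z. \tag{2}$$

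It satisfies $u\le D\le u+h/\chi$ [12], [13]. In the plane, $D=1+\lambda_1/|\lambda_2|$ [14].

Let $E(z)$ be the unstable subspace, $\Pi_z$ the orthogonal projection onto it, and $\Pi_z^\perp=I-\Pi_z$. For almost every $z$, the local unstable manifold is a smooth graph

$$W_z=\{z+a+g_z(a):a\in E(z),\ |a|\text{ small}\},$$

where $g_z$ takes values in $E(z)^\perp$, $g_z(0)=0$ and $\nabla g_z(0)=0$. Its second fundamental form is $\mathrm{II}_z=\nabla^2g_z(0)$.

### C. Problem Statement

Recall that $\mathrm{TV}(\mathbb P,\mathbb Q)=\sup_A|\mathbb P(A)-\mathbb Q(A)|$.

**Definition 1 (Size exponent).** For a class of mixtures, let

$$\mathcal E(K)=\int\inf_{\hat{\mathbb P}}\mathrm{TV}\big(\mathbb P_{x_t|x_0},\hat{\mathbb P}\big)\,d\mu(x_0),$$

where the infimum is over members of the class with at most $K$ components. The class has exponent *at most* $\kappa$ if $\mathcal E(\sigma^{-\kappa'})\to0$ for all $\kappa'>\kappa$. It has exponent *at least* $\kappa$ if $\mathcal E(\sigma^{-\kappa'})\to1$ for all $0\le\kappa'<\kappa$.

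If both hold, then for every fixed $\delta\in(0,1)$ the least size achieving error $\delta$ is $\sigma^{-\kappa+o(1)}$, in $\mu$-probability over $x_0$. This is the meaning of "typical" in this paper.

**Problem 1.** Find the size exponent of all GMMs, and that of *kernel mixtures*, whose components all have covariance $\sigma^2I$.

For System (1), the scheme of [4] returns a kernel mixture, whatever partition it uses.

*Approach.* We show that noisy trajectories are shadowed by $\mu$-typical deterministic ones, which lets us count the cells that the distribution occupies. We then find how many of these cells one Gaussian can usefully cover. Section III states the results, Section IV gives the algorithm, Section V contains examples, and Section VI contains the proofs.

## III. Size of Mixture Approximations

Assumption 1 is in force throughout. Define

$$J^+(\tau)=\min\{h\tau,D\},\qquad J^-(\tau)=D-h(\tau_*-\tau)_+ .$$

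Both equal $D$ for $\tau\ge\tau_*$. In the plane $D=h\tau_*$, so they coincide for every $\tau$.

### A. Achievable Sizes

**Theorem 1.** *Let*

$$\kappa(\tau)=J^+(\tau)-\sum_{i\le u}\min\{\lambda_i\tau,\tfrac12\}.$$

*For any $\gamma>0$, run Algorithm 1 with $\ell^2=\sigma/L$ and $K=\lceil\sigma^{-\kappa(\tau)-\gamma}\rceil$. Its output satisfies*

$$\int\mathbb E\,\mathrm{TV}\big(\mathbb P_{x_t|x_0},\hat{\mathbb P}_{x_t}\big)\,d\mu(x_0)\to0 .$$

*In particular, GMMs have exponent at most $\kappa(\tau)$.*

The sum in $\kappa(\tau)$ is the gain from adapting the covariances. Kernel mixtures have no such gain.

**Theorem 2.** *Kernel mixtures have exponent at most $J^+(\tau)$ and at least $J^-(\tau)$. Their exponent is therefore $D$ for $\tau\ge\tau_*$.*

Hence no refinement rule or sharper certificate can remove the small-noise cost of the scheme in [4].

### B. Optimality Analysis

**Assumption 2.**

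- (a) *Thinness:* $D<u+1$. This holds, for instance, if $h<\chi$.
- (b) *Curvature:* for $\mu$-a.e. $z$, the bilinear form $\langle N,\mathrm{II}_z\rangle$ on $E(z)$ is nondegenerate for some $N\in E(z)^\perp$.
- (c) *Bunching:* $|\lambda_d|<2(\lambda+\chi)$.

**Theorem 3.** *Under Assumption 2, GMMs with arbitrary weights, means and covariances have exponent at least $J^-(\tau)-u/2$.*

**Corollary 1.** *Under Assumption 2, GMMs have exponent exactly $D-u/2$ for every $\tau\ge\tau_*$.*

With a single unstable direction, analyticity forces curvature.

**Lemma 1.** *If $f$ is real analytic and $u=1$, then Assumption 2(b) holds.*

**Corollary 2.** *Let $d=2$, let $f$ be real analytic, and let $\lambda_1+\lambda_2<0$. For every $\tau>0$, with $D=1+\lambda_1/|\lambda_2|$, the size exponents are*

$$\min\{\lambda_1\tau,D\}\ \text{ for kernel mixtures},\qquad \big(\min\{\lambda_1\tau,D\}-\tfrac12\big)_+\ \text{ for GMMs}.$$

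Thus the optimal planar GMM passes through three regimes. Its size is subpolynomial in $1/\sigma$ until time $L/(2\lambda_1)$. It then grows like $\sqrt\sigma\,e^{\lambda_1t}$, up to factors $\sigma^{o(1)}$. It saturates at time $DL/\lambda_1$.

## IV. Algorithm

Each component is produced by an extended Kalman filter that observes a fictitious sensor of resolution $\ell$. The update splits the current Gaussian exactly into narrower ones and selects one at random. Linearization then remains accurate, while the covariance stretches along the unstable directions.

> **Algorithm 1.** Input: $x_0,t,\ell,K$.
>
> For $k=1,\dots,K$, independently:
> 1. Set $m_0=x_0$ and $\Sigma_0=0$.
> 2. For $n=0,\dots,t-1$:
>    - set $\Sigma_n^+=\ell^2\Sigma_n(\Sigma_n+\ell^2I)^{-1}$;
>    - draw $m_n^+\sim\mathcal N(m_n,\Sigma_n-\Sigma_n^+)$;
>    - set $A_n=\nabla f(m_n^+)$, $m_{n+1}=f(m_n^+)$ and $\Sigma_{n+1}=A_n\Sigma_n^+A_n^\top+\sigma^2I$.
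> 3. Store $(m^{(k)},\Sigma^{(k)})=(m_t,\Sigma_t)$.
>
> Return $\hat{\mathbb P}_{x_t}=K^{-1}\sum_k\mathcal N(m^{(k)},\Sigma^{(k)})$.

If $\nabla^2f$ is unbounded, we run the algorithm with a smooth map that equals $f$ near $\Lambda$ and has bounded second derivative. The cost is $Kt$ evaluations of $f$ and $\nabla f$, plus $O(Ktd^3)$ arithmetic operations.

Splitting to control the linearization error is the idea behind [3] and [9]. The sampling argument is a form of Wyner's soft covering [15]. Together they give the following bound, which does not need Assumption 1.

**Proposition 1.** *Let $f$ be $C^2$ with $\|\nabla^2f\|\le M_2$. For all $x_0$, $t\ge1$, $v>0$ and Borel sets $U$,*

$$\mathbb E\,\mathrm{TV}\big(\mathbb P_{x_t|x_0},\hat{\mathbb P}_{x_t}\big)\le\frac{M_2(d+1)\sqrt t\,\ell^2}{2\sigma}+\mathbb P_{x_t|x_0}(U^c)+\Pr(\det\Sigma_t<v^2)+\frac12\sqrt{\frac{\mathrm{vol}(U)}{Kv}} .$$

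## V. Examples

**Example 1 (Hénon map).** Let $f(x,y)=(1-ax^2+y,\,bx)$. For every small $b>0$, Benedicks and Young [16] prove that $f$ has a mixing SRB measure for a set of parameters $a$ of positive measure, the Benedicks–Carleson parameters. Since $\lambda_1+\lambda_2=\log b$, Corollary 2 applies. The saturated exponent is

$$\frac12+\frac{\lambda_1}{\lambda_1+\log(1/b)} .$$

For $(a,b)=(1.4,0.3)$, Assumption 1 is supported only numerically. If it holds, the usual estimate $D\approx1.26$ gives exponent $0.76$ for GMMs and $1.26$ for kernel mixtures.

**Example 2 (Several unstable directions).** Take the product of $k$ copies of a map from [16], with $b$ so small that $k\lambda_1<|\lambda_2|$. The product measure is ergodic and SRB, with $u=k$ and $D=k+k\lambda_1/|\lambda_2|<u+1$. Its unstable manifolds are products of curved arcs, and the sum of their unit normals gives a nondegenerate diagonal form. Bunching holds because the negative exponents are equal. Corollary 1 gives the exponent $k/2+k\lambda_1/|\lambda_2|$.

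## VI. Proofs

### A. Tools from Smooth Ergodic Theory

Besides (2), we use the following standard facts. They are usually stated on compact manifolds. They apply here because the restriction of $f$ to a ball extends to a diffeomorphism of the sphere.

**(F1) Oseledets–Pesin estimates** [17]. For a.e. $z$, the singular values of $\nabla f^n(z)$ have exponential rates $\lambda_i$. There is a measurable basis of unit vectors $v_1,\dots,v_u$ of $E(z)$ such that $|\nabla f^n(z)v_i|$ has rate $\lambda_i$, and the volume spanned by these $u$ vectors has rate $h$. Let $Q^+,Q^-$ be the projections of the invariant splitting into unstable and stable subspaces. For every $\epsilon>0$ there is a finite measurable $C_\epsilon(z)$ such that, for $n\in\mathbb Z$ and $k\ge0$,

$$\max\Big\{e^{\chi k}\|\nabla f^k(z_n)Q^-\|,\ e^{\lambda k}\|\nabla f^{-k}(z_n)Q^+\|,\ e^{-|\lambda_d|k}\|\nabla f^{-k}(z_n)\|\Big\}\le C_\epsilon(z)e^{\epsilon(|n|+k)} .$$

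**(F2) Unstable manifolds** [17], [18]. For every $\epsilon>0$, the discs $W_z$ can be chosen so that $f^{-k}|_{W_z}$ has Lipschitz constant at most $C_\epsilon(z)e^{-(\lambda-\epsilon)k}$. They are analytic if $f$ is. By the SRB property, $\mu$ is an average of probability measures $\mu_W$, each absolutely continuous on a local unstable disc $W$.

**(F3) Local entropy.** The entropy of $\mu$ is $h$ [19]. Hence, by [20], for a.e. $z$,

$$\lim_{\rho\to0}\liminf_{n\to\infty}-\frac1n\log\mu\{z':|z'_k-z_k|\le\rho\text{ for }0\le k\le n\}=h .$$

We record a consequence of (F1). Suppose $w_{n+1}=\nabla f(z_n)w_n+e_n$ for $n_0\le n<n_1$, where $n_0,n_1=O(L)$. Variation of constants gives

$$\begin{aligned}|Q^-w_n|&\le H\Big(e^{-\chi(n-n_0)}|Q^-w_{n_0}|+\sum_{n_0\le k<n}e^{-\chi(n-k)}|e_k|\Big),\\ |Q^+w_n|&\le H\Big(e^{-\lambda(n_1-n)}|Q^+w_{n_1}|+\sum_{n\le k<n_1}e^{-\lambda(k-n)}|e_k|\Big),\end{aligned}\tag{3}$$

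and $\|Q^\pm\|\le H$ on this interval. Here $H=H(z,\sigma)=\sigma^{-o(1)}$ for a.e. $z$.

### B. Shadowing by Typical Orbits

Shadowing is classical for random perturbations of uniformly hyperbolic systems [21] and on Pesin sets [22]. We need a version that retains the measure $\mu$.

**Lemma 2.** *Fix $\epsilon\in(0,1/2)$, let $r=\sigma^{1-\epsilon}$, and draw $x_0\sim\mu$. For any Borel sets $Z_\sigma$, with probability at least $\mu(Z_\sigma)-o(1)$ there is $z\in Z_\sigma$ such that $|x_n-z_n|\le r$ for $0\le n\le t$.*

*Proof.* By inner regularity we may take $Z_\sigma$ compact. By Fubini's theorem there is a linear map $\Gamma:\mathbb R^d\to\mathbb R^u$ that is injective on $E(z)$ for a.e. $z$.

Fix a disc $W$ from (F2), parametrized by a smooth embedding $\psi$ of a closed ball in $\mathbb R^u$. With $x_0=\psi(a)$, define

$$\Theta(a,x_1,\dots,x_t)=\big((x_{n+1}-f(x_n))_{0\le n<t},\ \Gamma x_t\big).$$

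We use the maximum of the Euclidean norms of the blocks. Near orbits in $\Lambda$, the derivative $\nabla\Theta$ is Lipschitz with a constant independent of $t$.

*Invertibility.* Inverting $\nabla\Theta$ at the orbit of $z=\psi(a)$ means solving $w_{n+1}=\nabla f(z_n)w_n+e_n$, with $w_0\in E(z)$ and $\Gamma w_t$ prescribed. The first line of (3) bounds the stable part, since $Q^-w_0=0$. The value of $\Gamma w_t$ then determines $Q^+w_t$, and the second line bounds the unstable part. By invariance, $\|(\Gamma|_{E(z_t)})^{-1}\|\le L$ outside a set of measure $o(1)$.

Thus there are sets $Z'_\sigma$ with $\mu(Z'_\sigma)\to1$ on which the solution operator has norm at most $\sigma^{-\epsilon/4}$. At these orbits, $\|(\nabla\Theta)^{-1}\|\le H_1:=\sigma^{-\epsilon/3}$ once $\sigma$ is small, depending on $W$.

Let $\mathcal A$ be the set of parameters $a$ with $\psi(a)\in Z_\sigma\cap Z'_\sigma$ that lie at distance at least $1/L$ from the boundary. By the inverse function theorem, $\Theta$ is injective on the ball of radius $c/H_1$ around each corresponding orbit. The image contains a ball of radius $c/(2H_1^2)$, on which the inverse is $2H_1$-Lipschitz.

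*The shadowing map.* Fix a noise sequence $\omega=(\sigma\varepsilon_n)_{n<t}$ with all $|\varepsilon_n|\le L$. This event has probability $1-o(1)$. For $a\in\mathcal A$, the local preimage of $(\omega,\Gamma z_t)$ is a trajectory of (1) with noise $\omega$. It lies within $CH_1\sigma L\le r$ of the orbit of $z$. Let $\Psi(a)$ be its initial parameter.

The map $\Psi$ is injective. Indeed, if $\Psi(a)=\Psi(a')$, the two noisy trajectories coincide. The two deterministic orbits then have the same value of $\Theta$ and lie in one ball of injectivity.

By the same uniqueness, $\Psi$ is locally the restriction of a smooth map satisfying $\Gamma F_\omega\psi(\Psi(a))=\Gamma f^t\psi(a)$, where $F_\omega$ is the $t$-step map with noise $\omega$. The change of variables $(a,x)\mapsto(a,\omega)$ has unit Jacobian, so $\det\nabla\Theta=\pm\det\nabla(\Gamma F_\omega\psi)$. Consequently $|\det\nabla\Psi|$ is the ratio of the values of $|\det\nabla\Theta|$ at two paths within distance $r$, and

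$$|\det\nabla\Psi|=(1+O(H_1r))^{dt+u}=1+o(1).$$

*Conclusion.* Let $p_W$ be the density of $\mu_W$ in the parameter $a$. The map $\Psi$ is injective, moves points by $o(1)$, and has Jacobian $1+o(1)$. Approximating $p_W$ in $L^1$ by continuous functions gives

$$\int_{\Psi(\mathcal A)}p_W\ge\int_{\mathcal A}p_W-o(1)\ge\mu_W(Z_\sigma\cap Z_\sigma')-o(1),$$

uniformly in $\omega$. Integrate over $\omega$, and then over $W$ by dominated convergence. ∎

### C. Counting the Occupied Cells

Draw $z\sim\mu$. For discrete random variables let $\imath(Y|X)=-\log p(Y|X)$, evaluated at the realized values. Write $\xi\lesssim\zeta$ if $\mu(\xi>\zeta+\eta L)\to0$ for every $\eta>0$. We use the chain rule and two elementary rules.

- We have $\imath(Y|X,X')\lesssim\imath(Y|X)$, because $\mathbb E[p(Y|X)/p(Y|X,X')]\le1$.
- If, with probability tending to one, $Y$ lies in a list of $N$ values determined by $X$, then $\imath(Y|X)\lesssim\log N$.

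**Lemma 3.** *Let $X$ and $Y$ be the cells containing $z$ and $z_t$. Then $J^-(\tau)L\lesssim\imath(Y|X)\lesssim J^+(\tau)L$.*

*Proof.* Each cell lies in a ball of radius $\sqrt d\,\sigma$ about any of its points. Also, the points with $\mu(B(z,\sigma))\ge\sigma^{D+\eta}$ occupy at most $C\sigma^{-D-\eta}$ cells. So (2) gives

$$DL\lesssim\imath(X),\ \imath(Y)\lesssim DL. \tag{4}$$

*Upper bound.* We use the covering argument behind Ruelle's entropy inequality. Choose $M\ge1$ so that $e^M$ bounds $\nabla f$ and $\nabla^2f$ on the convex hull of $\Lambda$. Fix $\epsilon\in(0,1)$ and put $m=\lfloor\epsilon L/(4M)\rfloor$.

Let $k\le m$, and let $z,z'\in\Lambda$ share a grid cube of side $\rho\le\sigma^\epsilon$. Then

$$|z'_k-z_k-\nabla f^k(z)(z'-z)|\le dk\,e^{2Mk}\rho^2\le\rho .$$

So $z_k'$ lies in one of at most $C\prod_i\max\{1,s_i\}$ cubes, where $s_i$ are the singular values of $\nabla f^k(z)$. By (F1), the information of the cube of $z_k$, given that of $z$, is $\lesssim hk$.

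Take $\rho=\sigma$ and chain a bounded number of such steps. This gives $\imath(Y|X)\lesssim ht$. Together with (4), it proves the upper bound.

*Coarse itineraries.* For an interval $I$ of length $O(L)$ with endpoints in $m\mathbb Z$, let $S_I$ list the cubes of side $\sigma^\epsilon$ visited at the times in $I\cap m\mathbb Z$. Two points of $\Lambda$ with the same $S_I$ stay within $\sigma^{\epsilon/2}$ of each other throughout $I$. Thus (F3), and the covering argument with $\rho=\sigma^\epsilon$, give

$$h|I|\lesssim\imath(S_I)\lesssim h|I|+d\epsilon L. \tag{5}$$

Next let $p=\lceil L/\chi\rceil$ and $q=\lceil L/\lambda\rceil$. Suppose that $w_n=z_n'-z_n$ satisfies $|w_n|\le\sigma^{\epsilon/2}$ on $[-p,q]$. Then (3) applies with $|e_n|\le C\sigma^{\epsilon/2}|w_n|$. Put

$$\phi_n=e^{-\chi(n+p)}+e^{-\lambda(q-n)},\qquad N=\max_n|w_n|/\phi_n .$$

Each weight in the sums in (3), multiplied by $\phi_k$, is at most $\phi_n$. Hence $N\le CH^2\sigma^{\epsilon/2}(1+LN)$. It follows that $N=o(1)$ and $|z'-z|\le\sigma$. So an itinerary covering $[-p,q]$ determines $X$ up to boundedly many choices, with probability tending to one.

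*Lower bound.* Let $I_0$ and $I_1$ be the smallest intervals with endpoints in $m\mathbb Z$ that contain $[-p,q]$ and $t+[-p,q]$, respectively. We have shown that $\imath(X|S_{I_0})\lesssim0$, and invariance gives $\imath(Y|S_{I_1})\lesssim0$. By the chain rule, (4) and (5),

$$\imath(S_{I_0}|X)\lesssim h|I_0|+(d\epsilon-D)L,\qquad \imath(S_{I_1}|Y)\lesssim h|I_1|+(d\epsilon-D)L .$$

Let $I$ be the convex hull of $I_0\cup I_1$, and let $I_2$ be the possibly empty gap between them. Then

$$\begin{aligned}h|I|\lesssim\imath(S_I)&\lesssim\imath(X)+\imath(Y|X)+\imath(S_{I_0}|X)+\imath(S_{I_1}|Y)+\imath(S_{I_2})\\&\lesssim\imath(Y|X)+h(|I_0|+|I_1|+|I_2|)+(3d\epsilon-D)L .\end{aligned}$$

Finally,

$$|I_0|+|I_1|+|I_2|-|I|=|I_0\cap I_1|\le(\tau_*-\tau)_+L+2m+3 .$$

Since $\epsilon$ is arbitrary, the claim follows. ∎

**Lemma 4.** *Let $\gamma>0$.*

*(a) There are unions $U(x_0)$ of at most $\sigma^{-J^+-\gamma}$ cells such that $\int\mathbb P_{x_t|x_0}(U(x_0))\,d\mu\to1$.*

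*(b) We have $\int\sup_U\mathbb P_{x_t|x_0}(U)\,d\mu\to0$, where $U$ ranges over unions of at most $\sigma^{-J^-+\gamma}$ cells.*

*Proof.* Take $\epsilon<\min\{1/2,\gamma/(6d)\}$ and $r=\sigma^{1-\epsilon}$.

(a) For each cell $X$, list the cells $Y$ with $p(Y|X)\ge\sigma^{J^++\gamma/2}$. By Lemma 3, the set $Z_\sigma$ of points whose $Y$ is listed for their $X$ has measure tending to one. Let $U(x_0)$ consist of the cells within $r$ of a cell listed for some $X$ within $r$ of $x_0$. There are at most $C\sigma^{-J^+-\gamma/2-2d\epsilon}$ of them. Apply Lemma 2 to $Z_\sigma$.

(b) The first transition is Gaussian, so $x_0\mapsto\mathbb P_{x_t|x_0}$ is $C/\sigma$-Lipschitz in TV on $\Lambda$. At a cost of $o(1)$, we may therefore choose nearly maximizing sets $U(x_0)$ that are constant on cubes of side $\sigma^{1+\epsilon}$.

For each cell $X$, list the cells within $r$ of $U(x_0)$ for some $x_0\in\Lambda$ within $r$ of $X$. The list has at most $C\sigma^{-J^-+\gamma-3d\epsilon}$ members. The probability that $Y$ is listed is at most

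$$\mu\big(\imath(Y|X)<(J^--\gamma/2)L\big)+C\sigma^{\gamma/2-3d\epsilon}=o(1).$$

Apply Lemma 2 to the points whose $Y$ is not listed. A trajectory shadowed by such a point has $x_t\notin U(x_0)$. ∎

### D. Proof of Proposition 1

Adjoin measurements $y_n=x_n+\ell\xi_n$, with independent standard Gaussians $\xi_n$. Run the recursion of Algorithm 1 with

$$m_n^+=m_n+\Sigma_n(\Sigma_n+\ell^2I)^{-1}(y_n-m_n).$$

Compare the true joint law of states and measurements with the *surrogate* law, in which

$$x_{n+1}=f(m_n^+)+A_n(x_n-m_n^+)+\sigma\varepsilon_n .$$

Under the surrogate law, induction shows that $x_n$ has law $\mathcal N(m_n,\Sigma_n)$ given $y_0,\dots,y_{n-1}$, and law $\mathcal N(m_n^+,\Sigma_n^+)$ given also $y_n$. The means and covariances are then distributed exactly as in the algorithm.

Since $\Sigma_n^+\preceq\ell^2I$, we have $\mathbb E|x_n-m_n^+|^4\le d(d+2)\ell^4$. By Taylor's formula and the chain rule, the Kullback–Leibler divergence of the surrogate law from the true law is at most $tM_2^2d(d+2)\ell^4/(8\sigma^2)$. By Pinsker's inequality, their TV distance is at most

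$$\delta_0=M_2(d+1)\sqrt t\,\ell^2/(4\sigma). \tag{6}$$

Now let $q_1,\dots,q_K$ be independent copies of any random density $q$, and put $q'=q\,\mathbf 1_U\mathbf 1\{\sup q\le1/v\}$. The empirical mean of the $q_k'(x)$ has variance at most $\mathbb Eq'(x)/(Kv)$. Applying Cauchy–Schwarz on $U$, and the triangle inequality to $q-q'$, gives

$$\mathbb E\,\mathrm{TV}\Big(\frac1K\sum_kq_k,\ \mathbb Eq\Big)\le\int_{U^c}\mathbb Eq+\Pr(\sup q>1/v)+\frac12\sqrt{\frac{\mathrm{vol}(U)}{Kv}} . \tag{7}$$

Take for $q$ the density of $\mathcal N(m_t,\Sigma_t)$, so that $\sup q\le(\det\Sigma_t)^{-1/2}$. Replacing $\mathbb Eq$ by the true law on both sides of (7) costs at most $2\delta_0$. ∎

### E. Proofs of Theorems 1 and 2

*Theorem 1.* By Lemma 2, modifying $f$ away from $\Lambda$ changes the averaged TV error by $o(1)$. So we may assume $\|\nabla^2f\|\le M_2$. With $\ell^2=\sigma/L$ we have $\delta_0\to0$. It remains to bound $\det\Sigma_t$ from below.

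If $\Sigma=FF^\top$ is invertible and $w=F\zeta$, then $w^\top\Sigma^{-1}w\le|\zeta|^2$. Also $(\Sigma_n^+)^{-1}=\Sigma_n^{-1}+\ell^{-2}I$ for $n\ge1$. Hence, whenever $w_{n+1}=A_nw_n+e_n$,

$$w_{n+1}^\top\Sigma_{n+1}^{-1}w_{n+1}\le w_n^\top\Sigma_n^{-1}w_n+\frac{|w_n|^2}{\ell^2}+\frac{|e_n|^2}{\sigma^2}. \tag{8}$$

Fix a small $\epsilon$. Let $Z_\sigma$ be the set of $z$ such that $|\nabla f^n(z)v_i|\le\sigma^{-\epsilon}e^{\lambda_in}$ for all $i\le u$ and $0\le n\le t$, and the vectors $\nabla f^t(z)v_i$ span a volume of at least $\sigma^\epsilon e^{ht}$. By (F1), $\mu(Z_\sigma)\to1$.

Draw $x_0\sim\mu$. By Lemma 2 and (6), the surrogate trajectory is shadowed by some $z\in Z_\sigma$ with probability tending to one. Likewise, $|x_n-m_n^+|\le\ell L$ for all $n<t$ with probability tending to one. On these events,

$$\|A_n-\nabla f(z_n)\|\le2M_2\sqrt{\sigma L}.$$

For $i\le u$, take

$$w_n=\sigma^{2\epsilon}\min\{\sigma,\sqrt\sigma\,e^{-\lambda_it}\}\,\nabla f^n(z)v_i .$$

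Then $|w_1|=o(\sigma)$ and $|w_n|\le\sigma^{1/2+\epsilon}$. Each increment in (8) is at most $CL\sigma^{2\epsilon}$, and $\Sigma_1=\sigma^2I$. Therefore $w_t^\top\Sigma_t^{-1}w_t\le1$.

The ellipsoid $\{w:w^\top\Sigma_t^{-1}w\le1\}$ thus contains these $u$ vectors. It also contains $B(0,\sigma)$, so we can add $d-u$ orthogonal vectors of length $\sigma$ perpendicular to their span. Hadamard's inequality gives

$$(\det\Sigma_t)^{1/2}\ge v:=c\,\sigma^{\,d-\sum_{i\le u}\min\{\lambda_i\tau,1/2\}+(2u+1)\epsilon}.$$

Apply Proposition 1 with this $v$ and with the set $U(x_0)$ of Lemma 4(a), taken with $\gamma/2$. For small $\epsilon$,

$$\mathrm{vol}(U)/(Kv)\le C\sigma^{\gamma/2-(2u+1)\epsilon}\to0 .$$

The other three terms vanish after averaging over $x_0$. ∎

*Theorem 2.* For the upper bound, apply (7) to the density of $\mathcal N(f(x_{t-1}),\sigma^2I)$, with $v=\sigma^d$ and $U$ from Lemma 4(a).

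For the lower bound, a kernel mixture of size $K$ gives mass $1-o(1)$ to a union of at most $CKL^d$ cells. If $K\le\sigma^{-J^-+\gamma}$, Lemma 4(b), taken with $\gamma/2$, shows that the true mass of this union tends to zero on average. ∎

### F. Geometry of the Attractor

Assumption 2 is in force in this subsection and the next. The distance between two subspaces is the norm of the difference of their orthogonal projections.

**Lemma 5.** *For every $\eta>0$ there are a compact set $G\subset\Lambda$ with $\mu(G)>1-\eta$, a measure $\nu\le\mu$, and constants $c,C>0$ and $\beta>1/2$, such that the following hold for $z,z'\in G$.*

*(i) The function $g_z$ is defined for $|a|\le c$ and has $C^3$ norm at most $C$. Some unit normal $N$ satisfies $|\det\langle N,\mathrm{II}_z\rangle|\ge c$.*

*(ii) For $y\in W_z$, the tangent space $T_yW_z$ is within $C|y-z'|^\beta$ of $E(z')$.*

*(iii) Uniformly as $\rho\to0$, every ball of radius $\rho$ has $\nu$-mass at most $\rho^{D-o(1)}$, and the plate*

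$$P_z(\rho)=\{y:|\Pi_z(y-z)|\le2\sqrt\rho,\ |\Pi_z^\perp(y-z)|\le C\rho\}$$

*has $\nu$-mass at least $\rho^{D-u/2+o(1)}$.*

*Proof.* Discarding a set of small measure gives (i). It also bounds $C_\epsilon$ in (F1) and (F2), for one small $\epsilon$ chosen below.

(ii) We follow the usual proof of Hölder continuity of invariant subspaces [17], keeping track of the exponent. By bunching, choose $\epsilon_0>0$ with

$$\beta_0:=\min\{1,(1-\epsilon_0)(\lambda+\chi)/|\lambda_d|\}>1/2 .$$

We may assume that $\rho=|y-z'|$ is positive and small; the case $\rho=0$ follows by continuity in $y$. Put $n=\lfloor(1-\epsilon_0)\log(1/\rho)/|\lambda_d|\rfloor$. Over $n$ backward steps, all the losses in (F1) and (F2) are bounded by $H=C\rho^{-2\epsilon/|\lambda_d|}$.

The distances $\Delta_k=|y_{-k}-z'_{-k}|$ satisfy

$$\Delta_k\le He^{|\lambda_d|k}\rho+CH\sum_{j<k}e^{|\lambda_d|(k-j)}\Delta_j^2 .$$

For small $\epsilon$ we have $nH^2\rho^{\epsilon_0}\to0$. Induction then gives $\Delta_k\le2H\rho\,e^{|\lambda_d|k}$ for $k\le n$.

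Let $w\in T_yW_z$ be a unit vector and $w_{-k}=\nabla f^{-k}(y)w$, so that $|w_{-k}|\le He^{-\lambda k}$. This sequence solves the linearized equation along $z'$ with errors at most $C\Delta_k|w_{-k}|$. Therefore

$$|Q^-(z')w|\le CH^3\Big(e^{-(\lambda+\chi)n}+\rho\sum_{k\le n}e^{(|\lambda_d|-\lambda-\chi)k}\Big)\le CnH^3\rho^{\beta_0}.$$

The left side bounds the distance of $w$ from $E(z')$. The two subspaces have equal dimension, so (ii) follows for small $\epsilon$.

(iii) By Egorov's theorem, (2) holds uniformly on a set $G_0$ of nearly full measure. Then $\nu=\mu|_{G_0}$ satisfies the bound on balls. By the Besicovitch density theorem and Egorov's theorem, $\nu(B(y,\rho))\ge\rho^{D+o(1)}$ uniformly for $y$ in a set $G_1$ of nearly full measure.

By the SRB property, almost every $z\in G_1$ is a Lebesgue density point of $G_1\cap W_z$ in $W_z$. Restrict $G$ so that $G_1$ occupies at least half of each sufficiently small unstable disc around $z$, uniformly in $z\in G$. The disc of radius $\sqrt\rho$ then contains at least $c\rho^{-u/2}$ points of $G_1$ at mutual distance greater than $2\rho$. The balls of radius $\rho$ around them are disjoint and lie in $P_z(\rho)$. ∎

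The next lemma shows that large Gaussians miss the attractor.

**Lemma 6.** *Fix $\theta\in(0,1/6)$ with $(1-\theta)\beta\ge1/2$. Call a Gaussian with principal standard deviations $a_1\ge\dots\ge a_d\ge0$ large if*

$$\prod_i\max\{a_i,r\}>r^{\,d-u/2-3d\theta}.$$

*As $r\to0$, the mass of $G^r$ tends to zero uniformly over large Gaussians.*

*Proof.* Let $e_1,\dots,e_d$ be the principal axes. Since $G$ is bounded, we may assume $a_1\le r^{-\theta}$.

We use the following observation. Suppose that $0<q\le a_i$, and that a set occupies at most a fraction $\phi$ of every segment of length $q$ parallel to $e_i$. Then its Gaussian mass is at most $C\phi$. To see this, condition on the other coordinates, cut the line into such segments, and use the unimodality of the Gaussian density.

Put $R=r^{1-\theta}$ and $b_j=\max\{R/a_j,\ r^{1/2-\theta}\}$.

*Step 1: axes transverse to the unstable manifolds.* Fix $j$ and $b\in[b_j,1]$. Let

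$$G_b=\{z\in G:b<|\Pi_z^\perp e_j|\le2b\}.$$

Consider a segment parallel to $e_j$ of length $q=R/b\le\min\{a_j,\sqrt r\}$. In its intersection with $G_b^r$, choose a maximal family of points at mutual distance at least $C_1r/b$, where $C_1$ is a large constant. Let $z^{(1)},\dots,z^{(n)}\in G_b$ lie within $2r$ of these points, and write $z=z^{(1)}$.

Each $z^{(k)}$ is within $CR$ of a point of $W_z$ whose distance from $z$ is at most $C\sqrt r$. By Lemma 5(i) and (ii),

$$\|\Pi_{z^{(k)}}-\Pi_z\|\le C(R^\beta+\sqrt r)\le C\sqrt r .$$

So every $y\in P_{z^{(k)}}(r)$ satisfies $|\Pi_z^\perp(y-z^{(k)})|\le Cr$, with $C$ independent of $C_1$. On the other hand, $|\Pi_z^\perp(z^{(k)}-z^{(l)})|\ge(C_1-4)r$ for $k\ne l$. The $n$ plates are therefore disjoint.

They all lie in a box of width $C\sqrt r$ along $E(z)$ and $CR$ across it. This box is covered by $C(\sqrt r/R)^u$ balls of radius $R$. Comparing $\nu$-masses by Lemma 5(iii) gives

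$$n\le(R/r)^{D-u}r^{-o(1)} .$$

Hence $G_b^r$ occupies a fraction at most $Cnr/R\le r^{\theta(u+1-D)-o(1)}$ of the segment. By thinness, this is a positive power of $r$.

Sum over $j$ and over the $O(\log(1/r))$ values $b=2^kb_j\le1$. By the observation, it remains to treat the $r$-neighborhood of

$$G'=\{z\in G:|\Pi_z^\perp e_j|\le b_j\text{ for all }j\}.$$

*Step 2: a pair of axes detects curvature.* Call an index $j$ *long* if $a_j\ge r^{1-3\theta}$. A long index has $b_j\le r^{2\theta}$.

Let $z\in G'$. The vectors $w_j=\Pi_ze_j$, for long $j$, are nearly orthonormal in $E(z)$. So there are at most $u$ long indices, and we can complete these vectors to a nearly orthonormal basis $w_1,\dots,w_u$ of $E(z)$. Expanding the determinant in Lemma 5(i) gives a permutation $\pi$ and a uniform constant $c'>0$ with

$$|\mathrm{II}_z(w_i,w_{\pi(i)})|\ge c'\quad\text{for all }i\le u .$$

Suppose that $a_ia_{\pi(i)}<r^{1-4\theta}$ for all $i\le u$. Using $a_1\le r^{-\theta}$, we obtain

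$$\prod_{i\le d}\max\{a_i,r\}\le r^{u(1-4\theta)/2}\,r^{(d-u)(1-3\theta)}\le r^{\,d-u/2-3d\theta},$$

which contradicts largeness. So there are indices $i\le j$, paired by $\pi$, with $a_ia_j\ge r^{1-4\theta}$. Both are long, because $a_1\le r^{-\theta}$. Thus $G'$ is covered by the sets

$$G_{ij}=\{z\in G':|\mathrm{II}_z(\Pi_ze_i,\Pi_ze_j)|\ge c'\},\qquad i\le j,\quad a_ia_j\ge r^{1-4\theta}.$$

*Step 3: tangency cannot persist.* Fix such a pair and put $q=b_jr^{-\theta/2}$. Since $a_i\ge r^{1/2-2\theta}$ and $R/a_j\le a_ir^{3\theta}$, we have $q\le a_i$. Moreover $q\le r^{3\theta/2}$, $b_i\le b_j$ and $r\le b_j^2$.

Suppose that $z,z'\in G_{ij}$ satisfy $z'-z=pe_i+O(r)$ with $b_j\le|p|\le q$. Set $a=p\,\Pi_ze_i$ and $y=z+a+g_z(a)$. Then $|z'-y|\le Cp^2$, so Lemma 5(ii) gives

$$\operatorname{dist}(e_j,T_yW_z)\le b_j+C|p|^{2\beta}.$$

The linear map $\Pi_z^\perp-\nabla g_z(a)\Pi_z$ vanishes on $T_yW_z$ and has norm at most $2$. Also,

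$$\nabla g_z(a)\Pi_ze_j=p\,\mathrm{II}_z(\Pi_ze_i,\Pi_ze_j)+O(p^2).$$

Therefore

$$\operatorname{dist}(e_j,T_yW_z)\ge\tfrac12\big(c'|p|-Cp^2-b_j\big).$$

Since $2\beta>1$ and $q\to0$, the two bounds force $|p|\le Cb_j$. So $G_{ij}^r$ occupies a fraction at most $Cr^{\theta/2}$ of every segment of length $q$ parallel to $e_i$. The observation completes the proof. ∎

### G. Proof of Theorem 3

Fix $\gamma,\eta>0$ and take $G$ from Lemma 5. Choose $\theta$ as in Lemma 6 and $\epsilon\in(0,1/2)$, with $3d\theta+d\epsilon<\gamma/2$. Put $r=\sigma^{1-\epsilon}$.

Let $\hat{\mathbb P}$ be a GMM with $K\le\sigma^{-J^-+u/2+\gamma}$ components. Around the mean of each component that is not large, take the box along its principal axes with half-sides $L\max\{a_i,r\}$. This box carries mass $1-o(1)$ of the component and meets at most $CL^d\sigma^{-u/2-3d\theta-d\epsilon}$ cells. The union $U$ of all these cells therefore consists of at most $\sigma^{-J^-+\gamma/2}$ cells.

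By Lemma 6 and the choice of $U$, every component gives mass $o(1)$ to $G^r\setminus U$. Hence, uniformly in $\hat{\mathbb P}$,

$$\mathrm{TV}\big(\mathbb P_{x_t|x_0},\hat{\mathbb P}\big)\ge\mathbb P_{x_t|x_0}(G^r)-\sup_{U'}\mathbb P_{x_t|x_0}(U')-o(1),$$

where $U'$ ranges over unions of at most $\sigma^{-J^-+\gamma/2}$ cells.

Average over $x_0$. The first term is at least $1-\eta-o(1)$, by Lemma 2 with $Z_\sigma=f^{-t}(G)$. The second tends to zero by Lemma 4(b). Since $\eta$ is arbitrary, $\mathcal E(K)\to1$. ∎

### H. Proofs of Lemma 1 and the Corollaries

*Lemma 1.* For $u=1$, Assumption 2(b) says that $Z=\{z:\mathrm{II}_z=0\}$ is $\mu$-null. Suppose $\mu(Z)>0$.

An analytic arc that is not straight has only countably many points of zero curvature, and the measures $\mu_W$ have no atoms. So the unstable manifold is straight near almost every point of $Z$. By recurrence, for almost every $z\in Z$ there are infinitely many $n$ for which $f^n(W_z)$ is straight near $z_n$. By analyticity, this whole arc is then a segment. For those $n$, the set $f^n(W_z\cap\Lambda)$ has length at most $\operatorname{diam}\Lambda$.

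However, by the SRB property and (F1), the derivative of $f^n$ along $W_z$ tends to infinity on a subset of $W_z\cap\Lambda$ of positive length. By Fatou's lemma, the length of $f^n(W_z\cap\Lambda)$ tends to infinity. This is a contradiction. ∎

*Corollary 1.* For $\tau\ge\tau_*$ we have $J^+=J^-=D$ and $\lambda_i\tau>1/2$ for all $i\le u$. Combine Theorems 1 and 3. ∎

*Corollary 2.* Here $u=1$ and $D=h\tau_*<2$. Bunching holds because $|\lambda_d|=\chi$, and curvature follows from Lemma 1. Since $J^+=J^-=\min\{\lambda_1\tau,D\}$, Theorems 1–3 give both formulas. ∎

## VII. Conclusion

We related the size of Gaussian mixture approximations to invariants of the underlying dynamics, for small noise and SRB-typical initial states. For analytic dissipative planar maps, the two Lyapunov exponents determine the optimal size exponent at every logarithmic horizon. In higher dimension, under Assumption 2, adapting the covariances lowers the saturated exponent by exactly one half per unstable direction.

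The results are asymptotic and do not quantify the $o(1)$ in the exponent. Three further questions remain open:

1. What is the exponent when $D\ge u+1$, where components may also extend along stable directions?
2. Can the bunching condition be removed?
3. What happens beyond logarithmic horizons, where rare noise-induced excursions can matter?
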